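# Blind Spots of UniOD: Sharp Worst-Case Limits of Multi-scale Similarities for Outlier Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal outlier detection (OD) aims to score the points of any new dataset with one pretrained model. UniOD (Fu & Fan, 2026) feeds $K$ Gaussian similarity matrices and their $d$ leading singular vectors to graph networks, and its analysis suggests improving accuracy by adding bandwidths and training datasets. We determine how far this can go in the worst case.

Measure lengths in units of the mean pairwise distance, fix $0\le\rho<r<1$, and put $\gamma=\sqrt{r^2-\rho^2}$. We consider datasets of at most $n$ points, in unrestricted dimension, where every inlier has a neighbor within $\rho$ and no outlier has one closer than $r$. Nearest-neighbor scoring is perfect on them. We study a class of detectors that contains UniOD at every depth and width, with exact arithmetic and unrestricted weights. For bandwidths $\beta_k$ within constant factors of $1$, $d=n^{o(1)}$ and large $n$, we find three regimes:

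- If $K\le c\ln n$ for an explicit constant $c$, a single dataset gives every detector AUROC exactly $1/2$.
- If $\ln n\ll K\ll\ln^2n$, the minimax value of $1-\mathrm{AUROC}$ is $(1+o(1))\ln n/(4\gamma K)$.
- The best guaranteed AUPRC jumps from polynomially small to $1$ at $2\gamma(\sum_k\beta_k^{-2})^{1/2}\sim\ln n$.

For arbitrary bandwidths, we determine the threshold for perfect detection up to factors polynomial in the parameters.

## 1 Introduction

A point that lies far from all other observations is the most elementary kind of outlier. Classical detectors such as $k$NN (Ramaswamy et al., 2000) and LOF (Breunig et al., 2000) are built on this idea. Recent work replaces per-dataset detectors by a single pretrained model, trained on synthetic data (Shen et al., 2025; Ding et al., 2026) or on labeled historical datasets (Fu & Fan, 2026).

UniOD, the model of Fu & Fan (2026), makes datasets comparable by converting each into $K$ Gaussian similarity matrices, with bandwidths near the mean pairwise distance. Truncated singular value decompositions (SVDs) supply node features, which graph isomorphism networks (GINs) and transformers then classify. Fu & Fan give a bound on the generalization gap that grows as $\sqrt K$, and they argue that a larger $K$ lowers the training error. This leaves three questions open:

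- **Attainable accuracy.** Can any choice of weights detect all clearly isolated points?
- **Value of a bandwidth.** How fast can the error decrease with $K$, and how does it depend on the bandwidths?
- **Value of depth and spectral features.** Can a larger network compensate for having few bandwidths?

We answer these questions in the worst case over datasets of unrestricted dimension whose inliers and outliers are separated by their nearest-neighbor distances. The contributions are the following.

- For arbitrary bandwidths, we give an explicit quantity $e^\Phi$ that equals, up to polynomial factors in the parameters, the largest dataset size at which perfect detection can be guaranteed (Theorem 4.1).
- For bandwidths comparable to the mean distance, fixed separation and $n^{o(1)}$ singular vectors, we establish the three regimes in the abstract (Theorem 4.2). The lower bounds apply to UniOD itself. The matching upper bound in the middle regime uses a detector from our larger class.
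- For the published configuration of UniOD, we construct a dataset of $36{,}864$ points on which nearest-neighbor scoring has AUROC $1$ and UniOD has AUROC $1/2$ for all weights (Theorem 5.1).

## 2 Related Work

**Expressive Power of Graph Networks.** Message passing cannot separate nodes that color refinement does not separate (Xu et al., 2019; Morris et al., 2019), and we use this principle. Pozdnyakov & Ceriotti (2022) constructed point clouds that distance-based message passing cannot distinguish. Indistinguishable points in that setting have equal lists of distances, so they cannot differ in how isolated they are. Corso et al. (2020) showed that the number of continuous aggregators needed to distinguish all multisets grows linearly with their size. Their argument concerns one neighborhood and imposes no gap between the multisets. We know of no earlier lower bound on the bandwidths needed for OD by such networks.

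**Truncated Spectral Features.** Flora et al. (2026) used product graphs to show that linearly many Laplacian eigenspaces can miss differences that message passing detects. The group structure in Section 3.2.2 rests on a related idea. Our datasets must defeat spectral features and message passing together, for $K$ matrices that come from one Euclidean point set.

**Exponential Sums and Moment Matching.** Our analytic tools are classical. They are the Blaschke-product method of Newman (1976), the Müntz–Legendre system (Borwein et al., 1994), the comparison argument of Pinkus and Smith (see Borwein & Erdélyi, 1995, Chapter 3), and the Markov inequality of Benko et al. (2003). Pairing Chebyshev estimators with moment-matching lower bounds is familiar in statistics (Wu & Yang, 2019). Brouwer's theorem was used to match moments exactly with equal weights by Bondarenko & Viazovska (2010).

## 3 Methodology

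### 3.1 Problem Statement

A dataset is a list $\mathcal D=(x_1,\dots,x_N)$ of points in a Euclidean space of any dimension, each labeled as an inlier or an outlier. Repeated points are allowed. UniOD uses bandwidths $\beta_k\bar\sigma$, where $\bar\sigma=N^{-2}\sum_{i,j}\|x_i-x_j\|$. It is invariant under scaling, so we normalize $\bar\sigma=1$.

Write $s_k=1/(2\beta_k^2)$, ordered so that $0<s_1<\dots<s_K$. The similarity matrices are
$$A_k=\big(e^{-s_k\|x_i-x_j\|^2}\big)_{i,j=1}^N .$$
They are positive semidefinite, so their singular vectors are eigenvectors. Let $d\ge2$. The columns of $X_k$ are $d$ leading orthonormal eigenvectors of $A_k$, each multiplied by the square root of its eigenvalue, with zero padding if $N<d$. All our results hold for every choice of signs and eigenbases.

**Definition 3.1.** A *detector* is a finite recursion
$$Z_0=[X_1,\dots,X_K],\qquad Z_{l+1}=\Psi_l\big([Z_l,A_1Z_l,\dots,A_KZ_l]\big),$$
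where each $\Psi_l$ is an arbitrary map, defined for every number of rows, that commutes with row permutations. The last matrix has one column, which holds the outlier scores.

This covers GIN layers, self-attention on node features, normalization, residual connections and MLPs. Hence it covers UniOD at any size and with any weights. It does not allow nonlinear operations on individual entries of $A_k$.

**Definition 3.2.** Let $0\le\rho<r<1$, let $q\ge1$ be an integer, and let $0<\alpha\le1/2$. A dataset with $\bar\sigma=1$ is *separated* if:

1. its fraction of outliers lies in $(0,\alpha]$;
2. every outlier is at distance at least $r$ from all other points;
3. every inlier has at least $q$ other points within distance $\rho$.

Let $\mathscr C_n$ be the set of separated datasets with at most $n$ points. For any $k\le q$, the $k$NN score ranks every such dataset perfectly. We write
$$g=\gamma^2=r^2-\rho^2,\qquad B=\sum_k\beta_k^{-2}=2\sum_ks_k .$$

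AUROC is the probability that a random outlier scores higher than a random inlier, with ties counted as $1/2$. AUPRC is the average, over outliers $o$, of the fraction of outliers among the points scoring at least as high as $o$. We study
$$\mathcal R_n=\inf_f\sup_{\mathcal D\in\mathscr C_n}\big(1-\mathrm{AUROC}(f,\mathcal D)\big),\qquad \mathcal P_n=\sup_f\inf_{\mathcal D\in\mathscr C_n}\mathrm{AUPRC}(f,\mathcal D).$$
The detector $f$ may depend on $n$ and on all the parameters.

### 3.2 Proposed Construction

#### 3.2.1 Twin Blocks

The basic object is a clustered configuration and an unclustered one with identical kernel sums.

**Definition 3.3.** Let $R\ge r^2$. Two lists $Y^{\rm in},Y^{\rm out}$ of $m$ points each are *$R$-twins* if:

1. all points have squared norm $R/2$;
2. the points of $Y^{\rm out}$ are at mutual distance at least $r$, and each point of $Y^{\rm in}$ has at least $q$ others in $Y^{\rm in}$ within distance $\rho$;
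3. for each $k$ there is a number $a_k$ such that $\sum_{y'\in Y}e^{-s_k\|y-y'\|^2}=a_k$ for both lists $Y$ and all $y\in Y$.

#### 3.2.2 Assembly of the Hard Dataset

Given $R$-twins, integers $b\ge2$ and $p\ge1$, and $\tau>0$, we form a list $\mathcal D(b,p,\tau)$ of $pdbm$ points.

- Make $d$ *groups*. Each has one copy of $Y^{\rm out}$, labeled as outliers, and $b-1$ copies of $Y^{\rm in}$, labeled as inliers.
- Place these $db$ blocks in mutually orthogonal subspaces. Translate each group by $\sqrt{\tau/2}$ along its own new orthogonal direction.
- Add $(p-1)dbm$ inliers at the origin, called the *ballast*.

Points in different blocks have squared distance $R$ within a group and $R+\tau$ across groups. Their squared distance to the ballast is $(R+\tau)/2$. The groups occupy the $d$ leading eigenvectors, while $p$ and $\tau$ are used to arrange $\bar\sigma=1$.

#### 3.2.3 Design of the Matching Detectors

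Let $E=\operatorname{span}\{e^{-s_1t},\dots,e^{-s_Kt}\}$. Call $Q\in E$ an *$(H,T)$-filter* if
$$|Q|\le1\text{ on }[0,H],\qquad Q\ge0\text{ on }(-\infty,0],\qquad Q\ge T\text{ on }(-\infty,-g].$$
For $H=\infty$ the first interval is $[0,\infty)$. Message passing can compute $\sum_jQ(\|x_i-x_j\|^2-r^2)$. When $T\ge2n$, one close neighbor outweighs all other points in the range of the filter. If $H$ is finite, our detector first restricts the sum to a central set of diameter at most $\sqrt H$.

## 4 Theoretical Analysis

### 4.1 Detection Threshold Analysis

A lower bound for all detectors faces three difficulties:

- The layers are unrestricted, so kernel sums must agree exactly.
- The required distances must be realized simultaneously by points in Euclidean space.
- The bandwidths and singular vectors depend on the whole dataset being constructed.

Define
$$\Phi=\inf_{\lambda>s_K}\Big\{\lambda\gamma^2+\sum_{k=1}^K\ln\frac{\lambda+s_k}{\lambda-s_k}\Big\},\qquad \kappa=\max\{K,s_K,1/s_1\}.$$
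Since $2s_k/\lambda\le\ln\frac{\lambda+s_k}{\lambda-s_k}\le2s_k/(\lambda-s_K)$, we have
$$\max\{s_K\gamma^2,\,2\gamma\sqrt B\}\le\Phi\le s_K\gamma^2+2\gamma\sqrt B.\tag{1}$$

**Theorem 4.1.** *There is an absolute constant $C$ such that the following hold for all bandwidths and all parameters of Section 3.1.*

*(a) If $n\le e^\Phi/(17\kappa^3)$, there are $c_1,\dots,c_K$ such that the score $\sum_kc_kA_k\mathbf 1$ ranks every outlier strictly above every inlier in every dataset of $\mathscr C_n$.*

*(b) Let $n_0=C\kappa^{11}dq\,e^\Phi$. If $n\ge n_0/\alpha$, there is a dataset in $\mathscr C_n$ on which every detector has AUPRC at most $n_0/n$.*

Appendix A contains the proof. We draw two consequences.

- The score in (a) is a signed combination of kernel density estimates. UniOD can produce this ranking if its MLPs have biases and its GINs have at least two layers. By (b), depth, attention and spectral features together extend the guaranteed size by at most a factor polynomial in $\kappa,d,q,1/\alpha$.
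- No fixed set of bandwidths and fixed $d$ works at all dataset sizes.

### 4.2 Ranking Error Analysis

We now take bandwidths comparable to the mean distance, as UniOD does.

**Theorem 4.2.** *Fix $\rho,r,\alpha$, an interval $[\beta_-,\beta_+]\subset(0,\infty)$, and $\varepsilon\in(0,1)$. Let $n\to\infty$. The values $K,d,q$ and the bandwidths may vary with $n$, subject to $dq=n^{o(1)}$ and $\beta_k\in[\beta_-,\beta_+]$. For large $n$:*

*(a) If $K\le\frac{\sqrt{1-r^2}}{2\gamma}\ln n$, one dataset in $\mathscr C_n$ gives every detector AUROC exactly $1/2$. Thus $\mathcal R_n=1/2$.*

*(b) If $2\gamma\sqrt B\le(1-\varepsilon)\ln n$, then*
$$\mathcal R_n=\Theta\Big(\min\Big\{1,\frac{\ln n}{K}\Big\}\Big),\qquad \mathcal P_n\le n^{-\varepsilon+o(1)}.$$
*If $K/\ln n\to\infty$ and $K/\ln^2n\to0$, then more precisely*
$$\mathcal R_n=(1+o(1))\,\frac{\ln n}{4\gamma K}.$$

*(c) If $2\gamma\sqrt B\ge(1+\varepsilon)\ln n$, then $\mathcal R_n=0$ and $\mathcal P_n=1$.*

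The proof is also in Appendix A. Under these assumptions, the theorem limits what the generalization bound of Fu & Fan (2026) can deliver.

- **More training datasets do not remove the error.** Take the distribution concentrated on the dataset in (a). Every model is constant on each group, and all groups have the same outlier fraction. For any pointwise loss, no model then has lower training or test loss than the best constant prediction.
- **More bandwidths help at the rate $\ln n/K$.** The error is still of order $1/\ln n$ a constant factor below the threshold, and it vanishes above. Since $B=\Theta(K)$, perfect detection takes $\Theta(\ln^2n)$ bandwidths.
- **The two metrics separate.** If $K\gg\ln n$ in (b), the best guaranteed AUROC tends to $1$ while the best guaranteed AUPRC tends to $0$.

By comparison, (1) and Theorem 4.1(a) show that the single narrow bandwidth $\beta=\gamma/\sqrt{(2+\varepsilon)\ln n}$ gives perfect detection for large $n$.

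## 5 Results for the Published Configuration

The polynomial factor in Theorem 4.1(b) is large. If the construction may choose $r$, a much smaller dataset suffices.

**Theorem 5.1.** *Fix any $K$ bandwidths, $d\ge2$, $q\ge1$, $\varepsilon\in(0,1)$, and an integer $b>1+1/s_1$. There exist $0<r<1$, $0\le\rho\le\varepsilon r$, and a separated dataset with outlier fraction $\alpha=1/b$ and exactly $(q+1)(K+1)bd$ points, on which every detector has AUROC $1/2$ and AUPRC $1/b$.*

Fu & Fan use $K=5$, $d=256$ and $\beta_k^2\in\{0.3,0.5,1,3,5\}$, so $s_1=0.1$. Taking $q=1$ and $b=12$ gives $36{,}864$ points, one twelfth of them outliers. The twin blocks are small perturbations of a regular $12$-gon and of a regular hexagon with doubled vertices. The nearest-neighbor distances of the outliers can exceed those of the inliers by any prescribed factor. Yet UniOD, applied to the whole dataset, performs at chance for all weights.

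## 6 Conclusion

This work determined how the bandwidths limit the worst-case accuracy of detectors built on multi-scale Gaussian similarities. The limits hold for every network size and every amount of training data. They can be avoided by a bandwidth that shrinks with $n$, or by a nonlinear operation on individual similarities, such as an off-diagonal row maximum.

The hard datasets are high-dimensional and rely on exact ties, and we prove nothing about i.i.d. samples. The upper bounds concern expressive power in exact arithmetic, and the one in Theorem 4.2(b) shares a mask across bandwidths. The leading constant of $\mathcal R_n$ remains open in the parts of regime (b), beyond (a), where $K$ has order $\ln n$ or $\ln^2n$.

## A Proofs for Theorems 4.1, 4.2 and 5.1

The argument has four steps: 1) turn twins into hard datasets; 2) bound the size of twins by an extrapolation constant of $E$; 3) estimate this constant and construct filters of comparable height; 4) turn filters into detectors. The lemmas are proved in Appendix B.

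For $H>0$, write $\|Q\|_H=\max_{[0,H]}|Q|$ and
$$\Gamma(H)=\sup\{|Q(-u)|:\ Q\in E,\ \|Q\|_H\le1,\ 0\le u\le g\}\ge1,$$
$$\Lambda=1+6B+\frac{128K^2}{H},\qquad \theta(H)=\operatorname{arccosh}\Big(1+\frac{2g}H\Big)=2\operatorname{arcsinh}\frac{\gamma}{\sqrt H}\le\frac{2\gamma}{\sqrt H}.$$

**Lemma A.1.** *Suppose $R$-twins of size $m$ exist, and let $b\ge1/\alpha$ be an integer.*

*(i) If $R<1$ and $b\ge1+\frac1{s_1(1-R)}$, some separated dataset of $dbm$ points gives every detector AUROC $1/2$ and AUPRC $1/b$.*

*(ii) If $b\ge1+1/s_1$ and $p=\lceil\sqrt{2R+2}\,\rceil$, some separated dataset of $pdbm$ points gives every detector $\mathrm{AUPRC}\le1/b$ and $1-\mathrm{AUROC}\ge(1-1/b)/(2p)$.*

**Lemma A.2.** *For every $H>0$ there are $(H/2+r^2)$-twins of size $m\le442\,qKH\Lambda^2\,\Gamma(H)$.*

**Lemma A.3.** *There is an $(\infty,T)$-filter with $T=e^{\Phi-1}/(\sqrt K(1+gB))$. For $H=4K/s_1$, we have $\Gamma(H)\le2\sqrt{BH}\,e^\Phi$.*

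**Lemma A.4.** *For every $H>0$ there is an $(H,\frac14e^{(K-1)\theta(H)})$-filter, and*
$$\Gamma(H)\le K\exp\Big((K-1)\theta(H)+s_K\sqrt{g(g+H)}\Big).$$

**Lemma A.5.** *(i) If an $(\infty,2n)$-filter exists, the conclusion of Theorem 4.1(a) holds.*

*(ii) There is a number $D$, depending only and continuously on $s_1$, with the following property. If an $(H,2n)$-filter exists and $\sqrt H>22D$, then $\mathcal R_n\le\frac1{2(\sqrt H-22D)}$.*

We first combine Lemmas A.1(ii) and A.2, noting that $p\le\sqrt H+3$. For every $H>0$ and integer $b\ge\max\{1/\alpha,1+1/s_1\}$, there is a separated dataset of size
$$N\le442(\sqrt H+3)\,b\,d\,qKH\Lambda^2\,\Gamma(H)\tag{2}$$
on which every detector satisfies
$$\mathrm{AUPRC}\le\frac1b,\qquad 1-\mathrm{AUROC}\ge\frac{1-1/b}{2(\sqrt H+3)}.\tag{3}$$

**Proof of Theorem 4.1.** We have $g\le1$ and $B\le2\kappa^2$, so $2e\sqrt K(1+gB)\le17\kappa^3$. Part (a) follows from Lemmas A.3 and A.5(i).

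For (b), take $H=4K/s_1\le4\kappa^2$. Then $\Lambda\le45\kappa^2$, and $\Gamma(H)\le6\kappa^2e^\Phi$ by Lemma A.3. So (2) is at most $C'\kappa^{10}bdq\,e^\Phi$ for an absolute constant $C'$. Take $b=\lceil\max\{n/n_0,1+1/s_1\}\rceil$. Since $n/n_0\ge1/\alpha\ge2$, we have $b\le2\kappa n/n_0$. With $C=2C'$ the dataset has at most $n$ points, and (3) gives the claim. ∎

**Proof of Theorem 4.2.** Here $B=\Theta(K)$, $\kappa=\Theta(K)$, and $\Phi=2\gamma\sqrt B+O(1)$ by (1). In the lower bounds on $\mathcal R_n$ we take $b=\lceil\ln n\rceil$.

*Part (a).* Take $H=\frac32(1-r^2)$, so that $R=H/2+r^2<1$. Lemma A.4 gives $\Gamma(H)\le n^{\sqrt{2/3}+o(1)}$. By Lemma A.2, $dbm\le n$ for large $n$, so Lemma A.1(i) provides the dataset. A constant score shows $\mathcal R_n\le1/2$.

*Part (c).* Since $B\to\infty$, eventually $e^\Phi/(17\kappa^3)\ge e^{2\gamma\sqrt B/(1+\varepsilon)}\ge n$. Apply Theorem 4.1(a).

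*Part (b), lower bounds.* Now $K=O(\ln^2n)$ and $e^\Phi=O(n^{1-\varepsilon})$. Theorem 4.1(b) gives the bound on $\mathcal P_n$.

For $\mathcal R_n$, part (a) lets us assume $K=\Omega(\ln n)$. Fix $\xi\in(0,1)$ and put
$$\sqrt H=\frac{2\gamma K}{(1-\xi)\ln n}.$$
Lemma A.4 gives
$$\ln\Gamma(H)\le\ln K+(1-\xi)\ln n+s_K(\sqrt H+1).$$
There is $c_\xi>0$ such that $K\le c_\xi\ln^2n$ implies $s_K\sqrt H\le\frac\xi2\ln n$. In that case (2) is at most $n^{1-\xi/2+o(1)}\le n$, and (3) yields
$$\mathcal R_n\ge\frac{1-o(1)}{\dfrac{4\gamma K}{(1-\xi)\ln n}+6}.\tag{4}$$
With $\xi=1/2$, this is the required order for $K\le c_{1/2}\ln^2n$. For larger $K$, take $H=4K/s_1=O(\ln^2n)$. By Lemma A.3, (2) is then at most $n^{1-\varepsilon+o(1)}$, and (3) gives $\mathcal R_n=\Omega(1/\ln n)=\Omega(\ln n/K)$.

If $\ln n\ll K\ll\ln^2n$, then (4) applies for every fixed $\xi$. Hence $\mathcal R_n\ge(1-o(1))\ln n/(4\gamma K)$.

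*Part (b), upper bounds.* Since $\mathcal R_n\le1/2$, we may assume that $K/\ln n$ exceeds a large constant. Choose $H$ with $(K-1)\theta(H)=\ln(8n)$, that is,
$$\sqrt H=\gamma\Big/\sinh\frac{\ln(8n)}{2(K-1)}.$$
Lemma A.4 provides an $(H,2n)$-filter. We have $\sqrt H=\Theta(K/\ln n)$, and $\sqrt H\sim2\gamma K/\ln n$ if $K/\ln n\to\infty$. Since $D=O(1)$, Lemma A.5(ii) gives both upper bounds. ∎

**Proof of Theorem 5.1.** Let $J=(q+1)(K+1)$. For $j\in\mathbb Z_J$, put $u_j=\sin^2\frac{\pi j}J$ and $v_j=\sin^2\frac{\pi j}{K+1}$. Averaging over a regular polygon with more than $K$ vertices integrates trigonometric polynomials of degree at most $K$ exactly. Hence $\sum_jP(u_j)=\sum_jP(v_j)$ for every polynomial $P$ of degree at most $K$.

Let $P_{h,i}(u)$ be the divided difference of $z\mapsto e^{-zu}$ at $0,hs_1,\dots,hs_i$. It is analytic in $(h,u)$, and $P_{0,i}(u)=(-u)^i/i!$. Take unknowns $\delta_j=\delta_{-j}$ for $1\le j\le K<J/2$, and set all other $\delta_j$ to $0$. The equations
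$$\sum_{j\in\mathbb Z_J}P_{h,i}(u_j+\delta_j)=\sum_{j\in\mathbb Z_J}P_{h,i}(v_j),\qquad i=1,\dots,K,$$
hold at $h=0$, $\delta=0$. Up to nonzero row factors, their Jacobian in $\delta$ is there the Vandermonde matrix of the distinct numbers $u_1,\dots,u_K$. The implicit function theorem gives a solution $\delta=O(h)$ for small $h>0$.

The functions $1,P_{h,1},\dots,P_{h,K}$ span every $e^{-hs_ku}$. Cancelling the terms with $j=0$, we get
$$\sum_{j\ne0}e^{-s_kh(u_j+\delta_j)}=\sum_{j\ne0}e^{-s_khv_j}\quad\text{for all }k.\tag{5}$$

Put $\eta=\sum_{j\in\mathbb Z_J}|\delta_j|=O(h)$. Define $Y^{\rm out}$ and $Y^{\rm in}$, respectively, by the circulant Gram matrices whose entries at index difference $j$ are
$$h\Big(\tfrac14\cos\tfrac{2\pi j}J+\tfrac\eta2\mathbf 1_{j=0}-\tfrac12\delta_j\Big)\qquad\text{and}\qquad h\Big(\tfrac14\cos\tfrac{2\pi j}{K+1}+\tfrac\eta2\mathbf 1_{j=0}\Big).$$
Each is a planar Gram matrix plus a diagonally dominant matrix with nonnegative diagonal, so each is positive semidefinite. For $j\ne0$ the squared distances are $h(u_j+\delta_j+\eta)\ge hu_1$ and $h(v_j+\eta)$. Exactly $q$ nonzero indices have $v_j=0$.

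By (5), the two lists are $R$-twins with
$$r^2=hu_1,\qquad\rho^2=h\eta,\qquad R=h(\tfrac12+\eta).$$
Here $R\ge r^2$ because $J\ge4$. As $h\to0$, both $R$ and $\rho/r$ tend to $0$. So Lemma A.1(i) applies for small $h$. ∎

## B Lemmas and Proofs

We use Descartes' rule of signs in the following form. A nonzero real combination of $k$ exponentials with distinct real exponents has at most $k-1$ real zeros, counted with multiplicity. If it has $k-1$, its coefficients are nonzero and alternate in sign. In particular, interpolation from $E$ at $K$ distinct points has a unique solution.

### B.1 Proof for Lemma A.1

In case (i), put $p=1$ and $\tau_0=1-R$. In case (ii), put $\tau_0=1$.

*Normalization.* Consider $\mathcal D(b,p,\tau_0)$. In case (i), all squared norms equal $1/2$, so the mean squared distance is at most $1$. In case (ii), the mean distance is at most twice the mean norm, which gives $\bar\sigma\le\sqrt{2R+2}/p$. In both cases $\bar\sigma\le1$.

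Since $d\ge2$, the mean distance tends to infinity with $\tau$. By continuity, we can fix $\tau\ge\tau_0$ with $\bar\sigma=1$. The dataset is then separated: $R\ge r^2$, the outlier fraction is at most $1/b$, and in case (ii) the ballast has at least $m\ge q+1$ points and $(R+\tau)/2\ge r^2$.

*An invariant subspace.* Call the groups and the ballast *cells*. Let $V$ be the space of vectors that are constant on each cell. The submatrix of $A_k$ between two different cells is constant. Within a group, each row sums to $a_k+(b-1)me^{-s_kR}$. Within the ballast, all entries are $1$. Hence $A_k$ preserves $V$, and by symmetry also $V^\perp$.

*The leading eigenvectors.* Vectors in $V^\perp$ sum to zero on each cell. On such vectors $A_k$ acts as a block-diagonal matrix. It is zero on the ballast and equals $A_k^Y-e^{-s_kR}\mathbf 1\mathbf 1^\top$ on a block $Y$, where $A^Y_k$ is the similarity matrix of $Y$.

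By the Perron–Frobenius theorem, $a_k$ is the simple largest eigenvalue of $A_k^Y$, with eigenvector $\mathbf 1$. The subtraction lowers this eigenvalue and leaves the others unchanged. So all eigenvalues of $A_k$ on $V^\perp$ are strictly below $a_k$.

On the span of the $d$ normalized group indicators, the quadratic form of $A_k$ has diagonal entries $a_k+(b-1)me^{-s_kR}$ and off-diagonal entries $bme^{-s_k(R+\tau)}$. Its least eigenvalue is
$$a_k+me^{-s_kR}\big(b(1-e^{-s_k\tau})-1\big)\ge a_k,$$
because $1-e^{-x}\ge x/(1+x)$ and $b\ge1+1/(s_1\tau_0)$. By the min–max principle, the $d$ largest eigenvalues of $A_k$ are at least $a_k$. Every eigenvector for these eigenvalues therefore lies in $V$.

*The scores.* The columns of $Z_0$ lie in $V$. If those of $Z_l$ do, then so do those of each $A_kZ_l$. Exchanging two rows within a cell then fixes the input of $\Psi_l$, and hence its output. By induction, the score is constant on cells.

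Every upper level set of the score is thus a union of cells. Its outlier fraction is at most $1/b$, with equality if there is no ballast. This gives the AUPRC claims.

A random outlier and an independent random non-ballast inlier lie in independent uniform groups. Such pairs therefore have AUROC exactly $1/2$. The non-ballast inliers are all the inliers in case (i), and at least a fraction $(1-1/b)/p$ of them in case (ii). ∎

### B.2 Proof for Lemma A.2

Benko et al. (2003) prove that, for $K\ge2$ distinct real numbers $\lambda_k$, for $0<a<a'$, and for $P\in\operatorname{span}\{x^{\lambda_k}\}$,
$$\max_{[a,a']}|xP'(x)|\le\Big(11\sum_k|\lambda_k|+\frac{128K^2}{\ln(a'/a)}\Big)\max_{[a,a']}|P|.$$
Substituting $x=e^{-t}$ gives $\|Q'\|_H\le\Lambda\|Q\|_H$ for $Q\in E$. For $K=1$ this is immediate.

*A grid of distances.* Put $\eta=1/(4\Lambda)$. Since $H\Lambda\ge128$, we have $2\eta\le H$, and there is an odd $J$ with $4\pi H\Lambda\le J\le13H\Lambda$. Define
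$$t_j=\eta+(H-2\eta)\sin^2\frac{\pi j}J\in[\eta,H-\eta],\qquad1\le j\le\frac{J-1}2 .$$
Every point of $[0,H]$ is within $\pi H/J+\eta\le1/(2\Lambda)$ of some $t_j$. Hence $\|Q\|_H\le2\max_j|Q(t_j)|$ for $Q\in E$.

Choose a set $\mathcal J$ of $K$ indices that maximizes $|\det(e^{-s_kt_j})_{k\le K,\,j\in\mathcal J}|$. The maximum is nonzero. Let $(\ell_i)_{i\in\mathcal J}$ be the Lagrange basis of $E$ at these nodes. By Cramer's rule, $|\ell_i|\le1$ on the whole grid. So $\|\ell_i\|_H\le2$ and $\|\ell_i'\|_H\le2\Lambda$.

*Exact matching.* Let
$$w=(q+1)\lceil16K\Lambda\Gamma(H)\rceil\le34qK\Lambda\Gamma(H),\qquad\nu=\frac\eta{2K}=\frac1{8K\Lambda}.$$
For $\delta\in[-\nu,\nu]^{\mathcal J}$ and $i\in\mathcal J$, define
$$F_i(\delta)=\sum_{j\in\mathcal J}\int_{t_j}^{t_j+\delta_j}\ell_i(t)\,dt,\qquad y_i=\frac q{2w}\int_{-g}^0\ell_i(t)\,dt .$$
Then $|F_i(\delta)-\delta_i|\le K\Lambda\nu^2=\nu/8$ and $|y_i|\le q\Gamma(H)/w\le\nu/2$. So $\delta\mapsto\delta-F(\delta)+y$ maps the cube into itself. Brouwer's theorem gives $\delta$ with $F(\delta)=y$.

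Set $\delta_j=0$ for $j\notin\mathcal J$, including $j=0$. For $P\in E$, expanding $P'$ in the basis $(\ell_i)$ gives
$$2w\sum_j\big(P(t_j+\delta_j)-P(t_j)\big)=q\big(P(0)-P(-g)\big).\tag{6}$$

*Euclidean realization.* Consider the circulant matrix on $\mathbb Z_J$ whose entry at cyclic distance $j$ is
$$\frac{H-2\eta}4\cos\frac{2\pi j}J+\frac\eta2\mathbf 1_{j=0}-\frac{\delta_j}2 .$$
The first term is a planar Gram matrix. The rest is diagonally dominant, since $\sum_{j\in\mathcal J}|\delta_j|\le\eta/2$. So this is the Gram matrix of $J$ *sites* of squared norm $H/4$. Sites at cyclic distance $j\ge1$ have squared distance $t_j+\delta_j$. The same holds with $\delta$ replaced by $0$.

For $Y^{\rm out}$, take $w$ copies of each unperturbed site. Move each copy by $r/\sqrt2$ along its own new orthogonal direction.

For $Y^{\rm in}$, take $w$ copies of each perturbed site and split them into clusters of $q+1$. Move each cluster by $\gamma/\sqrt2$ along its own new direction. Then move each point by $\rho/\sqrt2$ along its own new direction.

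All squared norms are now $H/4+r^2/2$. Two points of one cluster have squared distance $\rho^2$. Any other two points of a block have squared distance $r^2$ plus that of their sites. With $P(t)=e^{-s_k(t+r^2)}$, every row sum in $Y^{\rm out}$ equals
$$1+(w-1)P(0)+2w\sum_jP(t_j),$$
and every row sum in $Y^{\rm in}$ equals
$$1+qP(-g)+(w-1-q)P(0)+2w\sum_jP(t_j+\delta_j).$$
These agree by (6). Finally, $m=Jw\le442\,qKH\Lambda^2\Gamma(H)$. ∎

### B.3 Proof for Lemma A.3

Let $\|\cdot\|_{L^2}$ be the norm of $L^2(0,\infty)$. For $Q=\sum_kc_ke^{-s_kt}$, let $\hat Q(z)=\sum_kc_k/(z+s_k)$ be its Laplace transform. Define the Müntz–Legendre functions $L_k\in\operatorname{span}\{e^{-s_1t},\dots,e^{-s_kt}\}$ by
$$\hat L_k(z)=\frac1{z+s_k}\prod_{l<k}\frac{z-s_l}{z+s_l}.$$
Expansion at infinity gives $L_k(0)=1$ and $L_K'(0)=-(B-s_K)$.

Since $\hat L_k(s_l)=0$, the function $L_k$ is orthogonal to $e^{-s_lt}$ for $l<k$. Plancherel's theorem gives $\|L_k\|_{L^2}^2=1/(2s_k)$. By Cauchy–Schwarz,
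$$|Q(t)|^2\le\|Q\|_{L^2}^2\sum_k2s_kL_k(t)^2\qquad(Q\in E,\ t\in\mathbb R).\tag{7}$$
Applying (7) at $0$ to the function $L_K(t+\cdot)$ shows that $|L_K(t)|\le\sqrt{B/(2s_K)}\le\sqrt K$ for $t\ge0$.

*Log-concavity.* The function $L_k$ changes sign $k-1$ times in $(0,\infty)$. Otherwise some combination of the first $k-1$ exponentials would have exactly the same sign changes, contradicting orthogonality. These zeros are simple, and $L_k$ has no others. So $f_k(u):=L_k(-u)$ is positive for $u\ge0$.

We claim that $f_k'/f_k$ is nonincreasing on $[0,\infty)$, with limit $s_k$. This is clear for $k=1$. For $k\ge2$, the function $-L_k'/L_k$ takes every real value $c$ in each of the $k-2$ gaps between zeros of $L_k$. Since $L_k'+cL_k$ has at most $k-1$ zeros, $-L_k'/L_k$ is injective to the left of the first zero. It tends to $+\infty$ at that zero and to $s_k$ at $-\infty$. The claim follows.

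For $\lambda>s_K$ we also have
$$\int_0^\infty e^{-\lambda u}f_k(u)\,du=-\hat L_k(-\lambda)=\frac1{\lambda-s_k}\prod_{l<k}\frac{\lambda+s_l}{\lambda-s_l}.\tag{8}$$

*The filter.* Let $a=f_K'(g)/f_K(g)\in[s_K,B-s_K]$. Log-concavity gives $f_K(u)\le f_K(g)e^{a(u-g)}$ for $u\ge0$. Using (8) with $\lambda=a+1/g$, we get
$$\frac1{\lambda+s_K}\prod_{k\le K}\frac{\lambda+s_k}{\lambda-s_k}\le g\,e^{1-\lambda g}f_K(g).$$
Since $g(\lambda+s_K)\le1+gB$, it follows that $f_K(g)\ge e^{\Phi-1}/(1+gB)$. As $f_K$ is increasing, $L_K/\sqrt K$ is the required filter.

*The bound on $\Gamma$.* For $u\ge g$ we have $f_k(u)\ge f_k(g)e^{s_k(u-g)}$. So (8) gives
$$f_k(g)\le e^{\lambda g}\prod_{l<k}\frac{\lambda+s_l}{\lambda-s_l}\quad\text{for all }\lambda>s_K.$$
Hence $f_k\le e^\Phi$ on $[0,g]$. By (7),
$$|Q(-u)|\le\sqrt B\,e^\Phi\|Q\|_{L^2}\qquad(0\le u\le g).\tag{9}$$

It remains to compare $\|Q\|_{L^2}$ with $\|Q\|_H$. The rational function $\hat Q(z)\prod_k\frac{z+s_k}{z-s_k}$ vanishes at infinity, and its only possible poles are simple poles at the $s_k$. It therefore equals $\hat P(-z)$ for some $P\in E$. The product has modulus $1$ on the imaginary axis, so $\|P\|_{L^2}=\|Q\|_{L^2}$.

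On the line $\operatorname{Re}z=-s_1/2$ we have $|z-s_k|\le3|z+s_k|$. Plancherel's theorem on this line gives
$$\|e^{s_1t/2}Q\|_{L^2}\le3^K\|e^{-s_1t/2}P\|_{L^2}\le3^K\|Q\|_{L^2}.$$
For $H=4K/s_1$, the norm of $Q$ in $L^2(H,\infty)$ is thus at most $(3/e^2)^K\|Q\|_{L^2}\le\frac12\|Q\|_{L^2}$. So $\|Q\|_{L^2}\le2\sqrt H\,\|Q\|_H$, and (9) completes the proof. ∎

### B.4 Proof for Lemma A.4

*Comparison of exponents.* Fix $z_0<z_1<\dots<z_{K-1}$. For an increasing exponent vector $s$, let $Q_s$ be the combination of the $e^{-s_kt}$ that equals $1$ at $z_0$ and vanishes at $z_1,\dots,z_{K-1}$. We claim that
$$s_k\le s_k'\text{ for all }k\quad\Longrightarrow\quad|Q_{s'}|\le|Q_s|\text{ on }[z_0,\infty).\tag{10}$$

Raise the exponents one at a time, starting from the largest. It then suffices to treat a single change $s_i<s_i'$ that preserves the order. Both $Q_s$ and $Q_{s'}$ are positive on $(-\infty,z_0]$ and change sign exactly at $z_1,\dots,z_{K-1}$. The term with the largest $s_k$ dominates at $-\infty$. By Descartes' rule, the coefficient of $e^{-s_it}$ in $Q_s$ therefore has sign $(-1)^{K-i}$.

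The difference $Q_s-Q_{s'}$ has this same coefficient, in position $i$ among $K+1$ exponents. It has the $K$ zeros $z_0,\dots,z_{K-1}$, so these are simple, there are no others, and its coefficients alternate. Its last coefficient is therefore negative, so it is negative to the left of $z_0$. To the right of $z_0$ it has the same sign as $Q_{s'}$. This proves (10).

*The filter.* With $T_{K-1}$ the Chebyshev polynomial, put
$$P_h(t)=e^{-ht}\,T_{K-1}\Big(1-2\,\frac{1-e^{-ht}}{1-e^{-hH}}\Big).$$
It has exponents $h,2h,\dots,Kh$, satisfies $\|P_h\|_H\le1$, and has $K-1$ zeros in $(0,H)$. As $h\to0$, we have $P_h(-g)\to\cosh((K-1)\theta(H))$. Fix $h>0$ so small that $Kh\le s_1$ and $P_h(-g)\ge\frac14e^{(K-1)\theta(H)}$.

Let $Q\in E$ have the same zeros as $P_h$ and the same value at $-g$. By (10), $\|Q\|_H\le1$. Also $Q>0$ on $(-\infty,0]$. Since $Q$ vanishes at $+\infty$, Rolle's theorem places $K-1$ zeros of $Q'$ in $(0,\infty)$, and $Q'$ has no others. As $Q\to+\infty$ at $-\infty$, it is decreasing on $(-\infty,0]$. So $Q$ is the required filter.

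*The bound on $\Gamma$.* Let $E_*$ be the space of functions $e^{-s_Kt}P(t)$ with $P$ a polynomial of degree below $K$. Choose $K$ nodes in $[0,H]$ that maximize the absolute interpolation determinant of $E_*$. The Lagrange basis $(v_j)$ of $E_*$ at these nodes satisfies $\|v_j\|_H\le1$. Let $(\ell_j)$ be the Lagrange basis of $E$ at the same nodes.

Fix $0<u\le g$. Apply (10) with $z_0=-u$ and zeros at all nodes but the $j$th, and evaluate at the $j$th node. This shows that $|\ell_j(-u)|$ does not decrease when the exponents are raised to $s_K+(k-1)h$. The raised space has the basis $e^{-s_Kt}((1-e^{-ht})/h)^i$, $0\le i<K$, which tends to a basis of $E_*$ as $h\to0$. Hence $|\ell_j(-u)|\le|v_j(-u)|$.

We bound $v_j$ by the Bernstein–Walsh argument. Off $[0,H]$, let $\omega(z)=\sqrt{z(z-H)}$ be the branch with $\omega(z)\sim z$, and put $\zeta(z)=(2z-H+2\omega(z))/H$, which never vanishes. The function
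$$v_j(z)\,e^{s_K\omega(z)}\zeta(z)^{1-K}$$
is holomorphic off $[0,H]$, including at infinity. On $[0,H]$ the boundary values satisfy $\operatorname{Re}\omega=0$ and $|\zeta|=1$. By the maximum principle, the function has modulus at most $1$.

At $z=-u$ we have $\omega=-\sqrt{u(u+H)}$ and $\ln|\zeta|=\operatorname{arccosh}(1+2u/H)$. Therefore
$$|v_j(-u)|\le\exp\Big((K-1)\theta(H)+s_K\sqrt{g(g+H)}\Big).$$
Lagrange interpolation gives $|Q(-u)|\le\|Q\|_H\sum_j|\ell_j(-u)|$ for $Q\in E$, which proves the bound. ∎

### B.5 Proof for Lemma A.5

Let $Q$ be an $(H,2n)$-filter, and write $Q(t-r^2)=\sum_kc_ke^{-s_kt}$. Let $W$ index a subset of the data of diameter at most $\sqrt H$. For $i\in W$, put
$$U_i=\sum_{j\in W\setminus\{i\}}Q(\|x_i-x_j\|^2-r^2)=\sum_kc_k(A_k\mathbf 1_W)_i-Q(-r^2).$$
If $x_i$ is an outlier, every term is at most $1$, so $U_i<n$. Suppose $x_i$ is an inlier and $W$ contains its neighbors within distance $\rho$. Then one term is at least $2n$ and all others are at least $-1$, so $U_i>n$.

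For (i), take $W$ to be the whole dataset and use the score $-\sum_kc_kA_k\mathbf 1$. The rest of the proof concerns (ii).

*Locating the center.* Put
$$\vartheta=\tfrac12e^{-4s_1},\qquad D_0=\sqrt{s_1^{-1}\ln(2/\vartheta)},\qquad D=D_0+2/\vartheta\ge1 .$$
Let $\mu_i=N^{-1}\sum_j\|x_i-x_j\|$. These numbers have mean $1$. At least half of all ordered pairs are within distance $2$, so the set $S=\{i:(A_1\mathbf 1)_i\ge\vartheta N\}$ is nonempty.

For $i\in S$, at least $\vartheta N/2$ points lie within $D_0$ of $x_i$. One of them has $\mu_j\le2/\vartheta$, so $\mu_i\le D$. By the triangle inequality, $S$ has diameter at most $2D$.

Fix $i_0\in S$ and put $z_i=\|x_i-x_{i_0}\|$. The number
$$\hat z_i=\Big(-\frac1{s_1}\ln\frac{(A_1\mathbf 1_S)_i}{|S|}\Big)^{1/2}$$
lies between the least and greatest distances from $x_i$ to points of $S$. So $|\hat z_i-z_i|\le2D$.

*The detector.* With $a=\sqrt H/2$, define
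$$W=\{i:\hat z_i\le a-2D\},\qquad W_0=\{i:\hat z_i\le a-7D\}.$$
The set $W$ has diameter at most $\sqrt H$. It contains every point within distance $\rho\le D$ of $W_0$. Comparing $U_i$ with $n$ therefore identifies the label of every $i\in W_0$.

Give score $2$ to the outliers so identified, score $0$ to the inliers so identified, and score $1$ to all points outside $W_0$. This is a detector in the sense of Definition 3.1. It computes $\mathbf 1$, then $\mathbf 1_S$, then $(\mathbf 1_W,\mathbf 1_{W_0})$, and then the score.

*The error.* Let $\phi$ be the fraction of points outside $W_0$. These points have $z_i>a-9D$, so $\phi(a-9D)\le\mu_{i_0}\le D$. Consequently,
$$1=\bar\sigma\ge\frac2{N^2}\sum_{i\notin W_0,\ j\in W_0}(z_i-z_j)\ge2\phi\big((1-\phi)(a-9D)-D\big)\ge2\phi(a-11D).$$
Thus $\phi\le1/(\sqrt H-22D)$.

Split $\phi=\phi_{\rm out}+\phi_{\rm in}$ by label, and let $o\le1/2$ be the outlier fraction of the dataset. The only ranking errors are ties outside $W_0$, so
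$$1-\mathrm{AUROC}=\frac{\phi_{\rm out}\phi_{\rm in}}{2o(1-o)}.$$
This is zero if $\phi_{\rm out}=0$. Otherwise $\phi_{\rm out}\le o\le1/2$ gives $o(1-o)\ge\phi_{\rm out}(1-\phi_{\rm out})$, and hence
$$1-\mathrm{AUROC}\le\frac{\phi_{\rm in}}{2(1-\phi_{\rm out})}\le\frac\phi2\le\frac1{2(\sqrt H-22D)}.\qquad∎$$
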